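# Noise-Dependent Regret Exponents for Online Sparse Linear Regression with Limited Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

In online sparse linear regression, a learner sees only $k'$ of the $d$ features of each example and competes for $T$ rounds with the best $k$-sparse linear predictor. For a sparse linear model with bounded independent noise, Ito et al. obtained regret of order $\sqrt T/\sigma_d^2$ when $k'\ge k+2$. Here $\sigma_d^2$ is the smallest eigenvalue of the second-moment matrix of the features. We show that the room for improvement depends on the noise. Fix $k\le k'<2k\le d$, and suppose that the noise density behaves regularly like the $(\beta-1)$-th power of the distance to the ends of its support. For small $\sigma_d$, the minimax regret is then $\min\{T^\gamma,\sigma_d^{-2}\}$ up to logarithmic factors, where $\gamma$ is $1-2/\beta$ clipped to $[0,1/2]$. Thus every exponent between $0$ and $1/2$ occurs. For $k'=k$, we also determine the minimax regret, up to logarithmic factors, for every noise density with small support and a mild continuity property. The matching algorithms are not claimed to run in polynomial time.

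## 1 Introduction

When features are expensive to measure, a learner must decide which ones to look at before each prediction. Kale [10] formalized this task as *online sparse regression*. Foster et al. [7] gave an exponential-time algorithm with regret $\tilde O(\sqrt T)$, and showed that efficient algorithms require further assumptions unless **NP⊆BPP**.

Ito et al. [9] supplied such assumptions. Their examples are i.i.d., their labels follow a $k$-sparse linear model with independent noise, and their features are linearly independent ($\sigma_d>0$). With $k'\ge k+2$, they achieve regret $O(\frac{d}{k'-k}\sigma_d^{-2}\sqrt T)$. With $k'=k$, they achieve $O(\sqrt{dT})$ plus a term that depends on $\sigma_d$ and the smallest nonzero weight.

We ask how far the dependence on $T$ and $\sigma_d$ can be reduced. The answer turns on a detail of the model in [9]: the labels are bounded, so the independent noise has compact support. This detail matters little under full observation, where regret $O(d\log T)$ is attainable for any bounded labels [5]. Under limited observation, the shape of the noise near the ends of its support changes the exponent of $T$.

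**Our contributions.** Roughly speaking, a noise density has *edge exponent* $\beta$ if it puts mass of order $s^\beta$ within distance $s$ of each end of its support. Section 3 gives the definition. Put

$$\gamma=\min\{1/2,\ \max\{0,\ 1-2/\beta\}\}.$$

Table 1 shows the resulting rates.

Table 1: Minimax regret over instances with $\sigma_d^2\ge\lambda$, up to factors polylogarithmic in $T$. The noise and $k\le k'<2k\le d$ are fixed, and $\lambda\le\min\{1/(2d),1/(1200k^3)\}$.

| Edge exponent | Example of noise | Minimax regret |
|---|---|---|
| $\beta\le2$ | uniform, truncated Gaussian | $1$ |
| $2<\beta<4$ | raised cosine ($\beta=3$) | $\min\{T^{1-2/\beta},1/\lambda\}$ |
| $\beta\ge4$ | triweight ($\beta=4$) | $\min\{\sqrt T,1/\lambda\}$ |

- Theorem 3 proves the lower bounds in Table 1. They hold even if the learner knows the distributions of the features and the noise, predicts nonlinearly, and has unlimited time.
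- Theorem 6 treats $k'=k$, $d\ge2k$, and any noise density supported in $[-1/(4k^2),1/(4k^2)]$. It gives the lower bound $\Omega(T\omega(T))$, where $\omega$ is a modulus defined by the noise alone.
- Theorem 7 matches both lower bounds without extra observations, the second under a continuity condition on the density. In general its bound contains a factor $\binom dk$. This factor can be replaced by a polynomial in $d$ when $\beta\ge4$, and for symmetric beta densities on $[-3/4,3/4]$ with $\beta\le3$.
- Theorem 8 attains the exponent $\gamma$ for $\beta\le4$, again with a factor $\binom dk$, by an algorithm that knows nothing about the noise.

In particular, for $k'<2k$ and the worst noise, the product $\sqrt T\cdot\sigma_d^{-2}$ can be improved to the minimum of its two factors, and no further, up to logarithms. These are statistical results. We do not determine the optimal dependence on $d$, we do not claim polynomial running time, and our lower bounds do not cover $k'\ge2k$.

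**Overview of our techniques.** The residual of the true predictor is the noise $\epsilon$. The residual of any other fixed predictor is $\epsilon+u$, where $u$ is independent of $\epsilon$, and its regret per round is $\mathbf E[u^2]$. The problem is therefore governed by how large a perturbation $u$ can hide in the noise.

A perturbation of size $\tau$ changes the bulk of a smooth density by about $\tau^4$ in squared Hellinger distance. It also pushes mass $\tau^\beta$ out of the support. The competition between these two effects produces $\gamma$.

The main work in the lower bounds is to prevent the observed features from revealing $u$. We build two disjoint supports whose predictions differ by $u$, and mask the difference from every set of $k'$ features. For a general density, the masks are copies of the noise itself, and the features are the row and column sums of a random matrix.

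For the upper bounds we eliminate predictors in phases. To obtain polynomial dependence on $d$, we construct an unbiased estimator of $u^2$ that is constant on almost the whole support of the noise.

**Related work.** Kale et al. [11] and Li et al. [14] obtain regret polylogarithmic in $T$ with extra observations, Gaussian noise, and a well-behaved design. Li et al. also improve the bounds of [9] for $k'=k$, and discuss lower bounds inherited from estimation error. For adversarial labels, an $\Omega(\sqrt T)$ bound follows from bandit arguments [11]. Cao et al. [4] recently proved minimax lower and upper bounds without regularity assumptions. Saad and Blanchard [15] show that seeing one expert per round forces slow rates, whereas seeing two permits fast rates. This is the closest antecedent of our two-support constructions. To our knowledge, none of these works gives a regret exponent that depends on the noise, or matching bounds in $\sigma_d$.

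It is classical that sharp edges speed up location estimation [8], including regression by the $\ell_\infty$ fit [16] that Algorithm 2 uses. That effect is confined to $\beta\le2$. Our intermediate exponents arise for $2<\beta<4$, where the Fisher information is finite and location estimation has the usual rate.

The modulus $\omega$ follows the approach of Donoho and Liu [6]. We also use the two-point method and the Le Cam–Birgé tests [13], phased elimination [12], and barycentric spanners [1]. One-sided inversion of a compactly supported noise kernel appears in density deconvolution [2].

## 2 Problem setting

**Online sparse linear regression.** We use the model of [9]. Round $t$ has a feature vector $\mathbf x_t\in\mathbb R^d$ with Euclidean norm $\|\mathbf x_t\|\le1$ and a label $y_t\in[-1,1]$. The learner selects $S_t\subseteq[d]$ with $|S_t|\le k'$, sees those features, predicts $\hat y_t$, and then sees $y_t$. We always assume the following.

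**Assumption (1)** We have $y_t=\mathbf w^{*\top}\mathbf x_t+\epsilon_t$ with $\|\mathbf w^*\|\le1$. The sequences $(\mathbf x_t)$ and $(\epsilon_t)$ are i.i.d. and independent of each other. The noise has mean $0$ and variance $\sigma^2$.

**Assumption (2)** The vector $\mathbf w^*$ has at most $k$ nonzero entries.

Let $V=\mathbf E[\mathbf x\mathbf x^\top]$, and let $\sigma_d^2$ be its smallest eigenvalue. Condition (a) of [9], *linear independence of features*, is $\sigma_d>0$. It implies their compatibility condition (b) with $\phi_0=\sigma_d$. All our hard instances satisfy (a).

**Regret.** The best comparator in expectation is $\mathbf w^*$, so the expected regret is

$$\mathbf E\Big[\sum_{t=1}^T(\hat y_t-y_t)^2-\sum_{t=1}^T\epsilon_t^2\Big]=\sum_{t=1}^T\mathbf E\big[(\hat y_t-\mathbf w^{*\top}\mathbf x_t)^2\big].\tag{1}$$

Let $\mathcal R_T(f,\lambda)$ be the minimax value of (1) over instances with noise density $f$ and $\sigma_d^2\ge\lambda$. The algorithm may depend on $d,k,k',T,f$ and $\lambda$. We allow $\lambda=0$, with $1/\lambda=\infty$.

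We write $N=\binom dk$ and $\Lambda=\log(2dT)$. Unless stated otherwise, the constants $c,C$ and those in $O(\cdot)$ depend only on the noise distribution.

## 3 Extra assumptions on the noise

Let $f$ be a mean-zero density supported in $[-1,1]$. We write $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$ for the squared Hellinger distance, and apply it to random variables through their laws. We use four standard facts: $H$ is a metric, $H^2$ is convex, processing the data cannot increase $H$, and the total variation distance is at most $\sqrt2H$.

For $n\ge1$, define the *modulus of the noise* by

$$\omega(n)=\sup\big\{\mathbf E[u^2]:\ |u|\le2,\ u\text{ independent of }\epsilon,\ H^2(\epsilon,\epsilon+u)\le1/n\big\}.\tag{2}$$

We consider two conditions on $f$.

(c) **Shift continuity:** There are $L,\theta>0$ such that $\int|f(e-z)-f(e)|\,de\le L|z|^\theta$ for all $z$.

(d) **Edge exponent $\beta>0$:** For some $a\in(0,1)$, the density vanishes outside $[-a,a]$ and is twice continuously differentiable on $(-a,a)$. There, with $s=a-|e|$, it satisfies
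$$f(e)\ge cs^{\beta-1},\qquad |f^{(i)}(e)|\le Cs^{\beta-1-i}\quad(i=0,1,2).$$

Every density of bounded variation satisfies (c). The symmetric beta density, proportional to $(a^2-e^2)^{\beta-1}$, satisfies (d).

Integrating the lower bound in (d) gives a constant $c_0>0$ such that

$$|\epsilon|\le a\quad\text{and}\quad\mathrm{Prob}[|\epsilon+z|>a]\ge c_0|z|^\beta\quad\text{for all }|z|\le2.\tag{3}$$

For a random $u$ independent of $\epsilon$ with $|u|\le2$, (3) implies

$$\mathbf E[u^2]\le4\big(\mathrm{Prob}[|\epsilon+u|>a]/c_0\big)^{\min\{1,2/\beta\}}.\tag{4}$$

This follows from Jensen's inequality if $\beta\ge2$, and from $u^2\le4|u|^\beta$ otherwise. The next lemma is proved in Appendix A.

**Lemma 1.** *The function $\omega(n)$ is non-increasing, and $n\omega(n)$ is non-decreasing. Moreover, $\omega(1)=4$ and $\omega(n)\le13/\sqrt n$. Condition (d) implies both (c) and $n\omega(n)=O(n^\gamma)$.*

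**Two competing supports.** Both lower bounds use the following form of the two-point method.

**Lemma 2.** *Let $A,B\subseteq[d]$ satisfy $|A\cup B|>k'$. Suppose that two instances $I_A,I_B$ have the following properties for every $S$ with $|S|\le k'$.*

1. *For $J\in\{A,B\}$, if $J\not\subseteq S$, then $\mathbf E[\mathrm{Var}(\mathbf w^{*\top}\mathbf x\mid\mathbf x_S)]\ge\Delta$ in $I_J$.*
2. *The two laws of $(\mathbf x_S,y)$ satisfy $H^2\le1/(8T)$.*

*Then every algorithm has expected regret at least $T\Delta/4$ on one of the two instances.*

*Proof.* Fix the internal randomness of the algorithm. Given the same past, it selects the same set in both instances. By property 2, each round multiplies the affinity $1-H^2$ of the two laws of the history by at least $1-1/(8T)$. These laws therefore always satisfy $H^2\le1/8$, and their total variation distance is at most $1/2$.

Since $A\subseteq S_t$ implies $B\not\subseteq S_t$, we obtain

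$$\mathrm{Prob}_A[A\not\subseteq S_t]+\mathrm{Prob}_B[B\not\subseteq S_t]\ge1/2.$$

The current example is independent of the past. By property 1, the $t$-th terms of (1) in the two instances sum to at least $\Delta/2$. Sum over $t$ and average over the internal randomness. □

In the next two sections, $A=\{1,\dots,k\}$ and $B=\{k+1,\dots,2k\}$.

## 4 Lower bound with extra observations and linear independence of features

In this section the learner may observe up to $k-1$ extra features. Put $\lambda_k=1/(1200k^3)$. Let $\psi(T)=T^\gamma$ if $\beta\ne4$, and $\psi(T)=\sqrt{T/(1+\log T)}$ if $\beta=4$. In all cases $1\le\psi(T)\le\sqrt T$.

**Theorem 3.** *Suppose that (d) holds, $k\le k'<2k\le d$, and $0\le\lambda\le\min\{1/(2d),\lambda_k\}$. Then*

$$\mathcal R_T(f,\lambda)\ge c\,\min\{\psi(T),1/\lambda\},$$

*where $c>0$ depends only on $f$ and $k$. The bound is witnessed by two instances with the same feature distribution.*

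**Constructing the features.** Set

$$\lambda'=\max\{\lambda,\lambda_k/\psi(T)\},\qquad\mu^2=48k^3\lambda'\le1/25.$$

Let $\xi$ be a uniform sign. Let $Z_2,\dots,Z_{2k}$ have density $p(z)=\cos^2(\pi z/2)$ on $[-1,1]$, with all these variables independent. Define

$$x_1=\frac{\mu\xi+Z_2+\dots+Z_{2k}}{4k},\qquad x_j=-\frac{Z_j}{4k}\quad(2\le j\le2k).$$

The remaining features are independent uniform signs multiplied by $1/\sqrt{2d}$.

The first $2k$ features sum to $\mu\xi/(4k)$. The following lemma shows that omitting any one of them almost completely hides $\xi$. We write $\mathbf x_{-j}$ for all features except the $j$-th.

**Lemma 4.** *We have $\|\mathbf x\|\le1$ and $\sigma_d^2\ge\min\{\lambda',1/(2d)\}$. For each $j\in[2k]$, the bias $b_j=\mathbf E[\xi\mid\mathbf x_{-j}]$ satisfies $\mathbf E[b_j^2]\le\pi^2\mu^2\le1/2$.*

*Proof.* First, $\|\mathbf x\|^2\le(4k^2+2k)/(16k^2)+1/2\le1$.

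Next, write $(\mu\xi,Z_2,\dots,Z_{2k})^\top=4kM\mathbf x_{[2k]}$. The first row of $M$ is all ones, and its other rows are distinct negated coordinate vectors. Hence $\|M\|^2\le2k+1\le3k$. The vector on the left has second-moment matrix at least $\mu^2I$, because $\mathrm{Var}(Z_j)=1/3-2/\pi^2>1/25$. The first block of $V$ is therefore at least $\mu^2I/(48k^3)=\lambda'I$. The remaining block is $I/(2d)$.

Finally, $b_1=0$. For $j\ge2$, the vector $\mathbf x_{-j}$ is equivalent to $\mu\xi+Z_j$ together with variables independent of $(\xi,Z_j)$. With $p_\pm(z)=p(z\mp\mu)$, Bayes' rule gives

$$\mathbf E[b_j^2]=\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le(2\mu)^2\int\big((\sqrt p)'\big)^2=\pi^2\mu^2.\qquad\square$$

We next measure how well the noise hides a nearly unbiased sign. Let $h(\tau)=\tau^{\min\{\beta,4\}}$ for $\beta\ne4$, and $h(\tau)=\tau^4(1+\log(1/\tau))$ for $\beta=4$. This function is increasing on $(0,1]$.

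**Lemma 5.** *Suppose that (d) holds with $\beta>2$. If $0<\tau\le a/4$ and $\xi'$ is a sign with mean $b$, independent of $\epsilon$, then*

$$H^2(\epsilon,\epsilon+\tau\xi')\le C\big(h(\tau)+b^2\tau^2\big).$$

*Proof.* Let $\tilde f$ be the density of $\epsilon+\tau\xi'$. Both $f$ and $\tilde f$ give mass $O(\tau^\beta)$ to the region $|e|>a-2\tau$. This region thus contributes $O(h(\tau))$ to $\int(\sqrt{\tilde f}-\sqrt f)^2$.

Now let $s=a-|e|\ge2\tau$. We have

$$\tilde f(e)-f(e)=\frac{f(e-\tau)+f(e+\tau)-2f(e)}2+b\,\frac{f(e-\tau)-f(e+\tau)}2.$$

Every point of $[e-\tau,e+\tau]$ has distance between $s/2$ and $3s/2$ from the nearest end of the support. By Taylor's theorem and (d), the difference is $O(\tau^2s^{\beta-3}+|b|\tau s^{\beta-2})$. Since $(\sqrt{\tilde f}-\sqrt f)^2\le(\tilde f-f)^2/f$, these points contribute at most

$$C\int_{2\tau}^a\big(\tau^4s^{\beta-5}+b^2\tau^2s^{\beta-3}\big)\,ds=O\big(h(\tau)+b^2\tau^2\big).\qquad\square$$

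*Proof of Theorem 3.* Let $c_1\in(0,1)$ be a small constant depending on $f$ and $k$. Define

$$\tau^2=\frac{c_1\lambda_k}{\lambda'T},\qquad\mathbf w_A=\frac{4k\tau}\mu\mathbf 1_A,\qquad\mathbf w_B=-\frac{4k\tau}\mu\mathbf 1_B.$$

Instance $I_J$ has the features above and the true weight vector $\mathbf w_J$. Since $\lambda'\ge\lambda_k/\sqrt T$,

$$\|\mathbf w_J\|^2=\frac{\tau^2}{3\lambda'}\le\frac{c_1}{3\lambda_k}.$$

Also $\tau^2\le c_1\psi(T)/T\le c_1$. For small $c_1$ we thus have $\|\mathbf w_J\|\le1-a$ and $\tau\le a/4$. In particular $|y|\le1$, and both instances are admissible by Lemma 4.

By construction,

$$\mathbf w_A^\top\mathbf x-\mathbf w_B^\top\mathbf x=\tau\xi.\tag{5}$$

Suppose that $S$ omits some $j\in A$. Then $\mathbf x_{-j}$ determines both $\mathbf x_S$ and $\mathbf w_B^\top\mathbf x$. By (5) and Lemma 4,

$$\mathbf E[\mathrm{Var}(\mathbf w_A^\top\mathbf x\mid\mathbf x_S)]\ge\tau^2(1-\mathbf E[b_j^2])\ge\tau^2/2.$$

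The same argument applies with $A$ and $B$ exchanged. Hence property 1 of Lemma 2 holds with $\Delta=\tau^2/2$.

Assume now that $\beta>2$. Every allowed $S$ omits some $j\in[2k]$. Given $\mathbf x_{-j}$, one of the two predictions in (5) is known. Subtracting it from $y$ leaves $\epsilon$ in one instance and $\epsilon\pm\tau\xi$ in the other. The law of $\mathbf x_{-j}$ is the same in both. By Lemmas 4 and 5, the two laws of $(\mathbf x_S,y)$ satisfy

$$H^2\le C\big(h(\tau)+\pi^2\mu^2\tau^2\big).$$

Here $\mu^2\tau^2=c_1/(25T)$. Substituting $\tau^2\le c_1\psi(T)/T$ gives $h(\tau)\le c_1/T$. For $\beta=4$, this uses $c_1(1+\log(1/c_1))\le1$. Property 2 therefore holds for small $c_1$, and Lemma 2 gives regret at least

$$\frac{T\tau^2}8=\frac{c_1\lambda_k}{8\lambda'}\ge\frac{c_1\lambda_k}8\min\{\psi(T),1/\lambda\}.$$

If $\beta\le2$, then $\psi=1$ and only a constant lower bound is needed. Use the instances constructed for $T=1$. The set $S_1$ has the same law in both, so the first round alone costs at least $\tau^2/4=c_1/4$ in one of them. □

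## 5 Lower bound without extra observations

For $k'=k$, we need no regularity of the density. Any perturbation that hides in the noise can be turned into a hard instance.

**Theorem 6.** *Suppose that $k'=k$, $d\ge2k$, and $f$ is a mean-zero density supported in $[-a,a]$ with $a\le1/(4k^2)$. For every algorithm, there is an instance with noise density $f$ and $\sigma_d>0$ on which the expected regret is at least*

$$\frac{\sigma^2}{512}\,T\omega(T).$$

Some restriction on $a$ is unavoidable. If the support of the noise is all of $[-1,1]$, then $|y|\le1$ forces the signal to vanish.

*Proof.* **Choosing the perturbation.** Take $u_0$ admissible in (2) for $n=T$, with $\mathbf E[u_0^2]\ge\omega(T)/2$. Let $\bar u$ be $u_0$ clipped to $[-2a,2a]$, so that $|\bar u|\ge a|u_0|$. A shift of size at least $2a$ moves all the noise out of $(-a,a)$. Hence clipping does not change $H^2(\epsilon,\epsilon+u_0)$.

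Let $u$ be $\bar u$ multiplied by an independent Bernoulli variable with mean $1/32$. By the convexity of $H^2$ and $a^2\ge\sigma^2$,

$$H^2(\epsilon,\epsilon+u)\le\frac1{32T},\qquad\mathrm{Var}(u)\ge\frac{31}{32^2}\mathbf E[\bar u^2]\ge\frac{\sigma^2\omega(T)}{128}=:\Delta.\tag{6}$$

Since $\omega\le4$, we also have $\Delta\le\sigma^2$.

**Constructing the instances.** Let $(Z_{ij})$ be a $k\times k$ matrix of i.i.d. variables with density $f$, independent of $u$ and $\epsilon$. Define a reference example by

$$x_i=\sqrt k\sum_jZ_{ij},\qquad x_{k+j}=\sqrt k\sum_iZ_{ij},\qquad y=\sum_{i,j}Z_{ij}+\epsilon\qquad(i,j\in[k]).$$

The remaining features are independent uniform signs multiplied by $1/(2\sqrt d)$.

To obtain $I_A$, add $\sqrt k\,u$ to $x_1$ and add $u$ to $y$. To obtain $I_B$, add $\sqrt k\,u$ to $x_{k+1}$ and add $u$ to $y$. Then $I_J$ has true weight vector $\mathbf 1_J/\sqrt k$ and noise $\epsilon$. Moreover,

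$$|y|\le(k^2+3)a\le1,\qquad\|\mathbf x\|^2\le11k^4a^2+1/4\le1.$$

To check $\sigma_d>0$, suppose that $\mathbf v^\top\mathbf x$ has variance zero in $I_A$. The coefficient of each independent variable must vanish. Thus $v_1=0$, $v_i+v_{k+j}=0$ for all $i,j\in[k]$, and $v_l=0$ for $l>2k$. Hence $\mathbf v=0$.

By symmetry, it suffices to treat $I_A$ here and below.

**Verifying property 1.** Let $A\not\subseteq S$. If $1\notin S$, the signal contains the independent summand $u$, which occurs in no observed feature. If $1\in S$, then $S$ omits some row $i$. It also omits some column $j$, because $|S|\le k$. The summand $Z_{ij}$ then occurs in no observed feature. In either case the conditional variance is at least $\Delta$.

**Verifying property 2.** We compare $(\mathbf x_S,y)$ in $I_A$ with the reference example. If $S=B$, the former is obtained from the latter by replacing $\epsilon$ with $\epsilon+u$. Otherwise $S$ omits some column $j$. The former is then obtained by replacing $Z_{1j}$ with $Z_{1j}+u$, since the resulting change in $x_{k+j}$ is not observed.

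In both cases, one independent input with density $f$ has been perturbed by $u$. By (6), the squared Hellinger distance to the reference is at most $1/(32T)$. The same holds for $I_B$, so the triangle inequality gives $H^2\le1/(8T)$ between the two instances. Lemma 2 completes the proof. □

## 6 Algorithms without extra observations

Both algorithms observe $k$ features and predict linearly. Write $\Delta(\mathbf w)=(\mathbf w-\mathbf w^*)^\top V(\mathbf w-\mathbf w^*)$ for the expected regret of one round played with $\mathbf w$.

### 6.1 Algorithm 1: Assuming that the noise density is known

Let $W_0$ be a $\rho$-net of the $k$-sparse vectors in the unit ball, with $\rho^2\le1/(8T)$ and $|W_0|\le N(3/\rho)^k$. Let $\bar{\mathbf w}\in W_0$ be closest to $\mathbf w^*$. Call $W\subseteq W_0$ *$\delta$-good* if $\bar{\mathbf w}\in W$ and $\Delta(\mathbf w)\le\delta$ for all $\mathbf w\in W$. The set $W_0$ is $4$-good.

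A *halving step* receives a $\delta$-good set and plays its members for at most $m(\delta)$ rounds. If it finishes within the horizon, it returns a $\delta/2$-good subset, except with probability at most $2/T$.

**Algorithm 1**

1. Set $W=W_0$ and $\delta=4$.
2. While $\delta\ge1/T$, replace $W$ by the output of a halving step, and halve $\delta$.
3. Play any member of $W$ in the remaining rounds.

The algorithm stops at round $T$, and predicts $0$ if $W$ ever becomes empty. Appendix B supplies three halving steps, which give the following bounds.

**Theorem 7.** *Let $k'\ge k$. With a suitable halving step, Algorithm 1 has expected regret*

1. *$O(kN\Lambda^2\,T\omega(T))$, if (c) holds;*
2. *$O(k^2d^2\Lambda^2/\lambda)$, if $\sigma_d^2\ge\lambda>0$;*
3. *$O(d^6\Lambda^2\sqrt T)$ for every $f$, and $O(d^6\Lambda^2T^\gamma)$ if $f$ is the symmetric beta density on $[-3/4,3/4]$ with $\beta\le3$.*

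*Parts 1 and 3 require no condition on $V$.*

### 6.2 Algorithm 2: Assuming only the edge inequality (3)

The second algorithm has no parameter other than $k$.

**Algorithm 2.** In round $t$, consider all pairs $(S,\mathbf w)$ with $|S|=k$, $\mathrm{supp}(\mathbf w)\subseteq S$ and $\|\mathbf w\|\le1$. Choose a pair that minimizes

$$\max\{|y_{t'}-\mathbf w^\top\mathbf x_{t'}|:\ t'<t,\ S_{t'}=S\},$$

where an empty maximum is $0$. Observe $S$ and predict with $\mathbf w$.

**Theorem 8.** *If the noise satisfies (3), then Algorithm 2 has expected regret $O(kN\Lambda^2T^{\max\{0,1-2/\beta\}})$. The noise need not have a density, and no condition on $V$ is required.*

The proof is in Appendix C. Combining Lemma 1 with Theorems 3, 6 and 7 gives the minimax rates.

**Corollary 9.** *Fix $f$, $k$ and $d\ge2k$. Let $\tilde\Theta$ hide constants depending on them and factors polylogarithmic in $T$.*

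1. *If (d) holds and $k\le k'<2k$, then $\mathcal R_T(f,\lambda)=\tilde\Theta(\min\{T^\gamma,1/\lambda\})$, uniformly over $0\le\lambda\le\min\{1/(2d),\lambda_k\}$.*
2. *If (c) holds, $f$ is supported in $[-1/(4k^2),1/(4k^2)]$, and $k'=k$, then $\mathcal R_T(f,0)=\tilde\Theta(T\omega(T))$.*

## References

[1] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.

[2] D. Belomestny and A. Goldenshluger. Density deconvolution under general assumptions on the distribution of measurement errors. *Ann. Statist.*, 2021.

[3] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.

[4] X. Cao, J. Li, L. Liang, M. Xu, and X. Zhang. New lower bound and upper bounds on the regret for online sparse linear regression. arXiv:2610.11551, 2026.

[5] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

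[6] D. Donoho and R. Liu. Geometrizing rates of convergence, II. *Ann. Statist.*, 1991.

[7] D. Foster, S. Kale, and H. Karloff. Online sparse linear regression. *COLT*, 2016.

[8] I. Ibragimov and R. Has'minskii. *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

[9] S. Ito, D. Hatano, H. Sumita, A. Yabe, T. Fukunaga, N. Kakimura, and K. Kawarabayashi. Efficient sublinear-regret algorithms for online sparse linear regression with limited observation. *NIPS*, 2017.

[10] S. Kale. Open problem: Efficient online sparse regression. *COLT*, 2014.

[11] S. Kale, Z. Karnin, T. Liang, and D. Pál. Adaptive feature selection: Computationally efficient online sparse linear regression under RIP. *ICML*, 2017.

[12] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[13] L. Le Cam. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.

[14] J. Li, S. Liao, Z. Xu, and L. Nie. A polynomial-time algorithm for online sparse linear regression with improved regret bound under weaker conditions. *COLT*, 2025.

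[15] E. M. Saad and G. Blanchard. Fast rates for prediction with limited expert advice. *NeurIPS*, 2021.

[16] Y. Yi and M. Neykov. Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise. *Bernoulli*, 2024.

# Appendix

## A Proof of Lemma 1

The definition shows that $\omega$ is non-increasing and $\omega(1)=4$. Let $u$ be admissible for $n$, and let $n'\ge n$. Multiply $u$ by an independent Bernoulli variable with mean $n/n'$. By convexity, the product is admissible for $n'$. Hence $n'\omega(n')\ge n\omega(n)$.

The noise has mean zero and $|\epsilon+u|\le3$. The bound on total variation therefore gives

$$\mathbf E[u^2]=\mathbf E[(\epsilon+u)^2]-\mathbf E[\epsilon^2]\le9\sqrt{2/n}\le13/\sqrt n.$$

Now assume (d). For $0<|z|\le a/4$, split the integral in (c) at distance $2|z|$ from the ends of the support. This bounds it by

$$C|z|^\beta+C|z|\int_{2|z|}^as^{\beta-2}\,ds=O\big(|z|^{\min\{\beta,1/2\}}\big).$$

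For larger $|z|$, the integral is at most $2$. Thus (c) holds.

Finally, let $P=\mathrm{Prob}[|\epsilon+u|>a]$. By Cauchy–Schwarz, the affinity of $\epsilon$ and $\epsilon+u$ is at most $\sqrt{1-P}\le1-P/2$. An admissible $u$ therefore has $P\le2/n$, and (4) gives $\omega(n)=O(n^{-\min\{1,2/\beta\}})$. Together with $\omega(n)\le13/\sqrt n$, this yields $n\omega(n)=O(n^\gamma)$. □

## B Details of Algorithm 1

There are $O(\Lambda)$ halving steps, and a failure costs at most $4T$. If no step fails, the rounds after the last step cost at most $1$ in total. The expected regret is therefore at most

$$O(\Lambda)+\sum_\delta\delta\min\{T,m(\delta)\}.\tag{7}$$

In every step, $\Delta(\bar{\mathbf w})\le\rho^2\le\delta/8$. We condition on the past and assume that $W$ is $\delta$-good.

### B.1 Testing residuals: proof of Theorem 7, part 1

We use the Le Cam–Birgé testing theorem [13, Section 16.4]. Let $\mathcal Q$ be a convex set of densities with $H^2(f,q)\ge\eta$ for all $q\in\mathcal Q$. Then there is a test of $f$ against $\mathcal Q$, based on $m_0$ i.i.d. observations, whose error probability is at most $\exp(-m_0\eta)$ under $f$ and under every $q\in\mathcal Q$.

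Choose $\rho=\min\{(8T)^{-1/2},(LT^2)^{-1/\theta}\}$, so that $\log(T|W_0|)=O(k\Lambda)$. Let $n$ be the least positive integer with $\omega(n)<\delta/2$. By Lemma 1, it exists and is at least $2$.

Let $\mathcal Q$ consist of the laws of $\epsilon+u$, where $u$ is independent of $\epsilon$, $|u|\le2$, and $\mathbf E[u^2]\ge\delta/2$. This set is convex, and its members have squared Hellinger distance greater than $1/n$ from $f$. Put $m_0=n\lceil\log(2T|W_0|)\rceil$.

For each $k$-set that contains the support of a member of $W$, observe that set for $m_0$ rounds and play such a member. Test each $\mathbf w\in W$ once, using the residuals $y-\mathbf w^\top\mathbf x$ from a set that contains its support. Keep $\mathbf w$ if the test accepts $f$.

If $\Delta(\mathbf w)\ge\delta/2$, the law of its residual belongs to $\mathcal Q$. By (c), the residual of $\bar{\mathbf w}$ is within $L\rho^\theta\le T^{-2}$ of $f$ in total variation. A step that finishes has $m_0\le T$, so its failure probability is at most

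$$|W_0|\exp(-m_0/n)+m_0/T^2\le2/T.$$

We have $m(\delta)=O(kN\Lambda n)$. Let $n'=\min\{T,n-1\}$. Then $\delta\le2\omega(n')$ and $\min\{T,n\}\le2n'$. By Lemma 1,

$$\delta\min\{T,n\}\le4n'\omega(n')\le4T\omega(T).$$

Substituting into (7) proves part 1. □

### B.2 Estimating moments: proof of Theorem 7, part 2

Let $\mathbf v=\mathbf E[y\mathbf x]$ and $\eta=\sqrt{\delta\lambda}/(96k)$. For each pair $i\le j$ contained in the support of a member of $W$, play such a member for $O(\Lambda/\eta^2)$ rounds. Estimate $V_{ij}$ by a sample mean, and also $v_i$ if $i=j$. By Hoeffding's inequality, all errors are at most $\eta$ with probability at least $1-1/T$.

For $\mathbf w\in W$, the quantity $\hat\ell(\mathbf w)=\mathbf w^\top\hat V\mathbf w-2\hat{\mathbf v}^\top\mathbf w$ involves only estimated entries. Any $\mathbf w,\mathbf w'\in W$ satisfy $\|\mathbf w-\mathbf w'\|\le2\sqrt{\delta/\lambda}$. Hence $\hat\ell(\mathbf w)-\hat\ell(\mathbf w')$ differs from $\Delta(\mathbf w)-\Delta(\mathbf w')$ by at most

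$$\eta\sum_{i,j}|w_iw_j-w'_iw'_j|+2\eta\|\mathbf w-\mathbf w'\|_1\le\eta(2\sqrt k+2)\sqrt{2k}\,\|\mathbf w-\mathbf w'\|\le\delta/8.$$

Keep those $\mathbf w$ with $\hat\ell(\mathbf w)\le\min_W\hat\ell+\delta/4$. Since $\Delta(\bar{\mathbf w})\le\delta/8$, the vector $\bar{\mathbf w}$ is kept. Every kept vector satisfies $\Delta(\mathbf w)\le\delta/8+\delta/4+\delta/8=\delta/2$.

The step takes $m(\delta)=O(k^2d^2\Lambda/(\lambda\delta))$ rounds, and (7) proves part 2. □

### B.3 Estimating the excess loss: proof of Theorem 7, part 3

We first construct an unbiased estimator of $u^2$ whose variance is small when $u$ is small.

**Lemma 10.** *Let $f$ be the symmetric beta density with $a=3/4$ and $0<\beta\le3$. For every $0<\tau\le1/16$, there is a function $g$ such that, for all real $|u|\le5/4$,*

$$\mathbf E[g(\epsilon+u)]=u^2,\qquad\mathbf E[g(\epsilon+u)^2]\le C\tau^{\min\{0,2-\beta\}}(u^2+\tau^2).$$

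*Proof.* The functions convolved below vanish on the negative axis, and we evaluate them only at points up to $11/8$. Let $p_\alpha(s)=s^{\alpha-1}/\Gamma(\alpha)$ for $s>0$. These functions satisfy $p_\alpha*p_{\alpha'}=p_{\alpha+\alpha'}$.

The common density of $a-\epsilon$ and $a+\epsilon$ is $\varphi(s)=s^{\beta-1}\sum_{j\ge0}\alpha_js^j$. Here $\alpha_0>0$, and the series has radius of convergence at least $3/2$. With $c_*=\alpha_0\Gamma(\beta)$, we can write

$$\varphi=c_*(p_\beta+\kappa*p_\beta),\qquad\kappa=c_*^{-1}\sum_{j\ge1}\alpha_j\Gamma(\beta+j)\,p_j.$$

The ratio $\Gamma(\beta+j)/\Gamma(j)$ grows polynomially in $j$, so $\kappa$ is bounded on $[0,11/8]$.

Let $K=\sum_{n\ge1}(-\kappa)^{*n}$. Its $n$-th term is bounded by $\|\kappa\|_\infty^n(11/8)^{n-1}/(n-1)!$. Hence $K$ is bounded and satisfies $K+\kappa+K*\kappa=0$. Define

$$G_0(s)=\frac{p_{4-\beta}(s)-p_{4-\beta}(s-2\tau)}\tau,\qquad G=c_*^{-1}(G_0+K*G_0).$$

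Then

$$(G*\varphi)(v)=(G_0*p_\beta)(v)=\frac1{2\tau}\int_0^{2\tau}\max\{v-s,0\}^2\,ds=:U(v).$$

Set

$$g(r)=G(r-a+\tau)+G(-r-a+\tau)-\tau^2/3.$$

At $r=\epsilon+u$, both arguments of $G$ are at most $|u|+\tau<11/8$. Therefore

$$\mathbf E[g(\epsilon+u)]=U(\tau+u)+U(\tau-u)-\frac{\tau^2}3=\frac1{2\tau}\int_{-\tau}^\tau(u+s)^2\,ds-\frac{\tau^2}3=u^2.$$

It remains to bound the second moment. Since $\beta\le3$, the function $p_{4-\beta}$ is non-decreasing, so $G_0\ge0$. For $\beta\le2$, the function $p_{4-\beta}$ is Lipschitz on our range. For $2<\beta\le3$, its increments over length $2\tau$ are $O(\tau^{3-\beta})$. Thus

$$\|G\|_\infty\le C\|G_0\|_\infty\le C\tau^{\min\{0,2-\beta\}}.$$

Moreover, $\varphi\le Cp_\beta$ and $U$ is non-decreasing, so

$$(|G|*\varphi)(v)\le C(U+|K|*U)(v)\le CU(v)\le Cv^2.$$

Multiplying the last two bounds gives $(G^2*\varphi)(v)\le C\tau^{\min\{0,2-\beta\}}v^2$. Apply this at $v=\tau\pm u$ to obtain the claim. □

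**The halving step.** For the beta density, $|y|\le1$ forces $|\mathbf w^{*\top}\mathbf x|\le1/4$ almost surely. Hence $u=(\mathbf w^*-\mathbf w)^\top\mathbf x$ satisfies $|u|\le5/4$. Use Lemma 10 with $\tau=\sqrt\delta/32$, and put $q=\max\{1,\beta/2\}$. For a general density, use $g(r)=r^2-\sigma^2$ and $q=2$. In both cases, for $\mathbf w\in W$, the variable $g(y-\mathbf w^\top\mathbf x)$ has mean $\Delta(\mathbf w)$ and variance $O(\delta^{2-q})$.

The function $\Delta(\mathbf w)$ is linear in $\Phi(\mathbf w)=(1,\mathbf w,\mathbf w\mathbf w^\top)$. Let $D\le(d+1)^2$ be the dimension of the span of $\Phi(W)$. Choose $\mathbf w_1,\dots,\mathbf w_D\in W$ whose images form a basis of maximum volume. By Cramer's rule, every $\Phi(\mathbf w)$ with $\mathbf w\in W$ is a combination of this basis with coefficients in $[-1,1]$. This is the barycentric spanner of [1].

Play each $\mathbf w_i$ for $O(\Lambda)$ batches of $O(D^2\delta^{-q})$ rounds, and take the median of the batch means of $g$. By the inequalities of Chebyshev and Hoeffding, all $\Delta(\mathbf w_i)$ are estimated within $\delta/(8D)$ with probability at least $1-1/T$. Linear combination then gives estimates $\hat\Delta(\mathbf w)$ with error at most $\delta/8$ throughout $W$. Keeping those with $\hat\Delta(\mathbf w)\le\delta/4$ leaves a $\delta/2$-good set.

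Thus $m(\delta)=O(d^6\Lambda\delta^{-q})$, and

$$\delta\min\{T,m(\delta)\}\le\delta\,T^{1-1/q}m(\delta)^{1/q}=O(d^6\Lambda T^{1-1/q}).$$

The exponent $1-1/q$ equals $\gamma$ in the beta case and $1/2$ in the general case. Substituting into (7) proves part 3. □

## C Proof of Theorem 8

A pair $(S,\mathbf w^*)$ with $S\supseteq\mathrm{supp}(\mathbf w^*)$ always has objective value at most $a$. Hence the selected pair $(S,\mathbf w)$ satisfies $|y-\mathbf w^\top\mathbf x|\le a$ on all earlier examples observed through $S$.

We may generate the process by attaching an independent i.i.d. sequence of examples to each $k$-set $S$, and revealing the next one whenever $S$ is selected. For fixed $S$, the sets $\{(\mathbf x_S,y):|y-\mathbf w^\top\mathbf x|>a\}$ are unions of two halfspaces in $\mathbb R^{k+1}$. They form a class of VC dimension $O(k)$.

We use the following bound from [3]. For a class of VC dimension $v$ and $n$ i.i.d. points, with probability at least $1-\eta$, every member that contains none of the points has probability $O((v\log(2n)+\log(1/\eta))/n)$.

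Apply this with $\eta=1/(NT^2)$ to every $S$ and every $1\le n\le T$. Except with probability $1/T$, whenever the selected set has been used $n\ge1$ times before, the selected vector satisfies

$$\mathrm{Prob}[|y-\mathbf w^\top\mathbf x|>a]=O(k\Lambda/n)$$

on a fresh example. Put $\nu=\min\{1,2/\beta\}$. By (4), $\Delta(\mathbf w)=O((k\Lambda/n)^\nu)$.

The first use of each set costs at most $4$, and the exceptional event costs at most $4$ in expectation. The expected regret is therefore at most

$$4+4N+CN\sum_{n=1}^T(k\Lambda/n)^\nu\le4+4N+CkN\Lambda\,T^{1-\nu}\sum_{n=1}^T\frac1n=O(kN\Lambda^2T^{1-\nu}).\qquad\square$$
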